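# Sharp lower bounds on the size of merit functions for interior eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest eigenvalue of a real symmetric $n\times n$ matrix $A$ is obtained by minimizing a function of $n-1$ variables that is linear in $A$. In this paper, we determine the size of such a principle for the $k$th eigenvalue. Suppose that a semialgebraic merit function is affine in $A$, has a feasible set independent of $A$, and yields the $k$th eigenvalue from its minimizers by rational operations on some open set of matrices. We prove that it has at least $k(n-k+1)-1$ variables, a number attained by Ky Fan's principle. The bound persists for approximations of bounded algebraic complexity whose error tends to zero, and when a final Rayleigh–Ritz step of order at most $s=\min(k-1,n-k)$ is allowed. We also find the exact trade-off for smooth merit functions that are nonlinear in $r$ linear functionals of $A$. If the $k$th eigenvector is locally a smooth function of a nondegenerate critical point of Morse index $i$, and $i+r\le s$, then the least number of variables is $n-1+(s-i-r)(n-1-s+i+r)$.

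*AMS classification:* 65F15; 15A18; 65K10; 14P10

*Keywords:* Interior eigenvalue; Merit function; Variational principle; Continuous method

## 1. Introduction

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices, $n\ge2$, with inner product $\langle A,B\rangle=\operatorname{tr}AB$. For $A\in\mathbb S$ we write

$$A=\sum_{p=1}^n\lambda_pu_pu_p^{\mathrm T},\qquad \lambda_1\le\cdots\le\lambda_n, \tag{1.1}$$

with orthonormal $u_1,\dots,u_n$. We fix an index $k$ and put

$$s=\min(k-1,n-k),\qquad \nu(h)=n-1+(s-h)(n-1-s+h),\quad 0\le h\le s. \tag{1.2}$$

Thus $\nu(0)=k(n-k+1)-1$ and $\nu(s)=n-1$. The eigenvalue $\lambda_k$ is extreme if $s=0$ and interior otherwise. Our question is how many variables an optimization problem must have if its solution is to yield $\lambda_k$ or $u_k$.

A continuous method in the sense of Golub and Liao [10] consists of a merit function and a differential equation along which that function decreases (see also [9,15]). Their merit functions for $\lambda_1$ and for an eigenvalue in $[a,b]$ are

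$$x^{\mathrm T}Ax-cx^{\mathrm T}x\qquad\text{and}\qquad x^{\mathrm T}(A-aI)(A-bI)x-cx^{\mathrm T}x \tag{1.3}$$

on the unit ball. The first is affine in $A$. The second squares the matrix, as do the folded spectrum method [14] and the functional in [16]. Squaring can be avoided by Ky Fan's principle [6] and its weighted forms [5,11], whose gradient flows are Brockett's [4]. However, these carry the whole invariant subspace on one side of $\lambda_k$. The Rayleigh quotient is both small and linear in $A$, but it has a saddle point at $u_k$ (see [8]). Bacalis [1] turns this saddle into a local minimum by adding one nonlinear term for each lower eigenvector. The lack of an efficient analogue of Rayleigh's principle for a single excited state is a recognized obstacle in electronic structure theory [16]. Lower bounds are known for the number of matrix–vector products (see [3]), but we know of none for the size of a variational principle for $\lambda_k$.

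In this paper, we show that one of these prices must be paid. First, we attach to a linear merit function a foliation of an open set of matrices by affine subspaces (Section 2). Such foliations and their splitting operators are classical in differential geometry [7,12], and Hessian ranks have been used for lower bounds in algebraic complexity [13]. Our main observation is that minimization forces the splitting operators to have real spectra, while perturbations which couple the two sides of $\lambda_k$ produce nonreal ones.

Then we prove two bounds (Section 3). A semialgebraic linear merit function that yields $\lambda_k$ on an open set of matrices, by rational operations and an equation of degree at most $\max(1,s)$, needs $\nu(0)$ variables. A smooth merit function that is nonlinear in $r$ linear functionals of $A$, and yields $u_k$ at a nondegenerate critical point of index $i$, needs $\nu(i+r)$ variables when $i+r\le s$. No orthogonal invariance is assumed. Both bounds are attained, and for the interval problem of [10] the least size of a linear merit function with rational readout is $\lfloor(n+1)^2/4\rfloor-1$ (Section 4). We end with some remarks on the scope of the results (Section 5).

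## 2. Merit functions and rulings

We first specify the optimization problems under study, and then convert them into a geometric object.

### 2.1. Linear merit functions

Let $Z$ be a semialgebraic subset of some Euclidean space, and let $g:Z\to\mathbb R$ and $Q:Z\to\mathbb S$ be semialgebraic maps. None of them depends on $A$. No convexity or continuity is required.

*Linear merit function:*

$$f(z,A)=g(z)+\langle Q(z),A\rangle,\qquad z\in Z. \tag{2.1}$$

Its *number of variables* is $\dim Z$. Once a minimizer $z$ is found, we allow further computation with $z$ and $A$.

*Readout of degree $\delta$:* a real polynomial $\chi_z(A,\xi)$ in the entries of $A$ and a scalar $\xi$, of bounded total degree and of degree at most $\delta$ in $\xi$, whose coefficients are semialgebraic functions of $z$.

For $\eta\ge0$, we call $z$ *$\eta$-correct for $A$* if $\chi_z(A,\cdot)$ is not the zero polynomial and has a complex root within distance $\eta$ of $\lambda_k(A)$.

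Degree one covers any fixed sequence of rational operations, including matrix–vector products and linear solves. Degree $\delta$ covers a Rayleigh–Ritz step on a $\delta$-dimensional subspace built by such operations. We do not ask how the right root is selected.

A merit function with its readout is *$\eta$-accurate at $A$* if at least one of the following holds:

* (G) $f(\cdot,A)$ attains its minimum, and every global minimizer is $\eta$-correct for $A$;
* (L) some strict local minimizer of $f(\cdot,A)$ is $\eta$-correct for $A$.

It is *exact at $A$* if it is $0$-accurate. Condition (L) is the natural one for continuous methods. Indeed, if a continuous merit function decreases strictly along nonconstant trajectories, then every asymptotically stable equilibrium is a strict local minimizer.

A *semialgebraic family* is a collection of such pairs in which $Z,g,Q$ and $\chi$ depend semialgebraically on finitely many real parameters, with one bound on the total degree of $\chi$. The parameters may include penalty constants, or all the coefficients of polynomial data of bounded degree.

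### 2.2. Rulings

Let $U\subset\mathbb S$ be an open ball. A *ruling of codimension $d$* is a smooth field of subspaces $L(A)\subset\mathbb S$, $A\in U$, of codimension $d$, such that

$$L(A+B)=L(A)\qquad\text{whenever } B\in L(A),\ A+B\in U. \tag{2.2}$$

The convex sets $(A+L(A))\cap U$ are its *leaves*. Let $\Lambda(A)$ be the orthogonal projector of $\mathbb S$ onto $L(A)$. For fixed $A$, put $W=L(A)^\perp$ and define the *splitting operator* of $B\in L(A)$ by

$$T_Bw=(D\Lambda(A)[w])B,\qquad w\in W. \tag{2.3}$$

Differentiating $\Lambda^2=\Lambda$ shows that $T_B$ maps $W$ into $W$. We call the ruling *real* if all its splitting operators have only real eigenvalues.

**Lemma 2.1.** *Let $B\in L(A)$ and $T=T_B$. The following hold for small $|t|$.*

(i) *If a smooth map $\gamma$ is constant on leaves, then $D\gamma(A+tB)$ vanishes on $L(A)$ and equals $D\gamma(A)(I+tT)^{-1}$ on $W$.*

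(ii) *If $\varphi$ is smooth and $\nabla\varphi$ is constant on leaves, then $T$ is self-adjoint for the form $K=-D^2\varphi(A)|_{W\times W}$.*

(iii) *If a smooth function $\psi$ is affine on leaves, then there is $C\in W$, independent of $t$, with*

$$\nabla\psi(A+tB)=\nabla\psi(A)+t(I+tT^*)^{-1}C. \tag{2.4}$$

**Proof.** For small $y\in W$, the matrix $A(y,t)=A+y+t\Lambda(A+y)B$ lies on the leaf through $A+y$. Its derivative in $y$ at $y=0$ is $I+tT$. Differentiating $\gamma(A(y,t))=\gamma(A+y)$ gives the formula in (i). The vanishing on $L(A)$ follows from (2.2).

Taking $\gamma=\nabla\varphi$, we get $-D^2\varphi(A+tB)[w,w']=K((I+tT)^{-1}w,w')$. The left side is symmetric in $w,w'$, so the terms linear in $t$ give (ii).

For (iii), we differentiate

$$\psi(A(y,t))=\psi(A+y)+t\langle\nabla\psi(A+y),\Lambda(A+y)B\rangle$$

at $y=0$ and obtain

$$\langle\nabla\psi(A+tB)-\nabla\psi(A),(I+tT)w\rangle=tD^2\psi(A)[w,B].$$

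The difference of the gradients lies in $W$, because $\psi$ is affine on the leaf. This proves (2.4). □

We will use the standard properties of semialgebraic sets [2]: first-order definitions preserve semialgebraicity, choices can be made semialgebraically, maps do not increase dimension and are smooth off a set of lower dimension, and $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$. To *shrink* a product $(0,\varepsilon_0)\times U$ means to decrease $\varepsilon_0$ and replace $U$ by a ball inside it.

**Lemma 2.2.** (i) *Given finitely many semialgebraic subsets of $(0,\varepsilon_0)\times U$ and semialgebraic maps on it, we can shrink the product so that it lies inside or outside each subset and all the maps are smooth.*

(ii) *If $\gamma(\varepsilon,A)$ is bounded and semialgebraic, then, after shrinking, $\gamma(\varepsilon,\cdot)$ converges in $C^1(U)$ to a smooth map as $\varepsilon\to0$.*

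**Proof.** (i) The relative boundaries of the subsets and the nonsmooth points of the maps lie in a semialgebraic set $\Sigma\subset(0,\varepsilon_0)\times U$ of dimension at most $\dim\mathbb S$. Hence some point $(0,A)$ with $A\in U$ is outside $\overline\Sigma$. We shrink to a neighborhood of this point.

(ii) We may take $\gamma$ scalar. By (i), we may assume that $\gamma$ and its first partial derivatives in $A$ are smooth, and that the $\varepsilon$-derivative of each has constant sign. Their monotone limits in $[-\infty,\infty]$ are semialgebraic. After shrinking, each limit is either finite and smooth, or identically $+\infty$ or $-\infty$. By Dini's theorem, the convergence is uniform on a smaller ball. Since $\gamma$ is bounded, no partial derivative can tend uniformly to infinity. □

Now we can pass from merit functions to rulings.

**Lemma 2.3.** *Consider a semialgebraic family of linear merit functions with at most $N$ variables and readouts of degree $\delta$. Suppose that for every $\eta>0$ some member is $\eta$-accurate throughout a ball $U$. Then a smaller ball $U'$, on which all eigenvalues are simple, carries a real ruling of codimension $d\le N$ with the following property. For each $A\in U'$ there is a nonzero polynomial $\rho$ on $L(A)\times\mathbb R$, of degree at most $\delta$ in its last argument, such that*

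$$\rho(B,\lambda_k(A+B))=0\qquad\text{for }B\in L(A),\ A+B\in U'. \tag{2.5}$$

**Proof.** Choose an $\varepsilon$-accurate member $f_\varepsilon$ semialgebraically in $\varepsilon$. Then choose $z_\varepsilon(A)$ semialgebraically, as a global minimizer where (G) holds and as an $\varepsilon$-correct strict local minimizer elsewhere. Put $\varphi_\varepsilon(A)=f_\varepsilon(z_\varepsilon(A),A)$.

By Lemma 2.2(i), we may assume that the same alternative is used everywhere, that $z_\varepsilon$, $g_\varepsilon\circ z_\varepsilon$ and $Q_\varepsilon\circ z_\varepsilon$ are smooth, that $D^2\varphi_\varepsilon$ has constant rank $d$, and that the eigenvalues are simple.

First, we fix $\varepsilon$ and omit it. The function $A'\mapsto f(z(A'),A)$ has a local minimum at $A'=A$. Its derivative vanishes there, which gives

$$\nabla\varphi(A)=Q(z(A)). \tag{2.6}$$

Thus $\nabla\varphi$ takes values in $Q(Z)$, and $d\le N$. Moreover, for $A'$ near $A$,

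$$\varphi(A)\le f(z(A'),A)=\varphi(A')+\langle\nabla\varphi(A'),A-A'\rangle.$$

Expanding to second order gives $D^2\varphi(A)\preceq0$, so $\varphi$ is concave.

The level sets of $\nabla\varphi$ are therefore convex and closed in $U$. By the constant rank theorem, they are also submanifolds with tangent spaces $\ker D^2\varphi$. So the level set through $A$ is open and closed in $(A+\ker D^2\varphi(A))\cap U$, and equals that set. Hence $\ker D^2\varphi$ is a ruling. It is real by Lemma 2.1(ii), since $K$ is positive definite.

We claim that $z(A)$ is $\varepsilon$-correct for every $A'$ on the leaf through $A$. By (2.6), both $Q\circ z$ and $g\circ z$ are constant on the leaf, so $f(z(A),\cdot)=f(z(A'),\cdot)$. Under (G), it follows that $z(A)$ is a global minimizer for $A'$. Under (L), strictness and continuity show that $z$ is locally constant on the leaf, hence constant. The claim follows in both cases.

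Now we let $\varepsilon\to0$. By Lemma 2.2(ii), the projectors $\Lambda_\varepsilon$ of these rulings converge in $C^1$ on a smaller ball $U'$ to a smooth field of projectors $\Lambda$. Property (2.2) passes to the limit, by applying it to $\Lambda_\varepsilon(A)B$. The operators (2.3), extended by zero on the leaf directions, also converge. So the limit is a real ruling $L$ of codimension $d$.

Finally, fix $A\in U'$. Let $\rho_\varepsilon(B,\xi)$ be the polynomial $\chi_{z_\varepsilon(A)}(A+\Lambda_\varepsilon(A)B,\xi)$ on $\mathbb S\times\mathbb R$, scaled so that its coefficient vector has norm one. This is possible because it is nonzero at $B=0$. The degrees are bounded, so a subsequence converges to some $\rho\ne0$. Since $\rho(B,\xi)=\rho(\Lambda(A)B,\xi)$, its restriction to $L(A)\times\mathbb R$ is nonzero.

For $B$ as in (2.5) and small $\varepsilon$, the claim provides a root of $\rho_\varepsilon(B,\cdot)$ within $\varepsilon$ of $\lambda_k(A+\Lambda_\varepsilon(A)B)$. Passing to the limit gives (2.5). □

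## 3. Lower bounds

We treat linear merit functions and smooth nonlinear ones in two subsections.

### 3.1. A lower bound for linear merit functions

For an index set $S$, let $P_S(A)=\sum_{p\in S}u_pu_p^{\mathrm T}$. The next lemma shows that information about the eigenvalue alone already fixes an invariant subspace.

**Lemma 3.1.** *For the ruling of Lemma 2.3, there are a smaller ball and a set $S\ni k$ with $|S|\le\delta$ such that $P_S$ is constant on the leaves in that ball.*

**Proof.** Fix a leaf. The analytic functions on it form an integral domain containing the polynomials. By (2.5), $\lambda_k$ is algebraic of degree at most $\delta$ over the rational functions. Its monic minimal polynomial divides the characteristic polynomial, so it has polynomial coefficients by Gauss's lemma.

The eigenvalues are simple and the leaf is connected. Hence the roots of this factor are $\lambda_p$, $p\in S$, for a fixed $S\ni k$ with $|S|\le\delta$. Their sum $\psi_S$ extends to a polynomial on the affine hull of the leaf. At each point $A'$ of the hull, this polynomial is a sum of $|S|$ eigenvalues of $A'$, so it is bounded by $\delta\|A'\|_2$. Therefore $\psi_S$ is affine on the leaf.

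It follows that the finitely many closed sets

$$\{A: D^2\psi_S(A)\text{ vanishes on }L(A)\times L(A)\},\qquad k\in S,\ |S|\le\delta,$$

cover $U'$. One of them contains a ball. In that ball, $\psi_S$ is affine on every leaf.

Now $\nabla\psi_S=P_S$. By (2.4), for $B\in L(A)$ and small $t$, the matrix $P_S(A+tB)$ agrees with a rational function $P(t)$. All its poles are real, because the ruling is real. The identity $\operatorname{tr}P(t)^2=|S|$ holds for small $t$, hence identically. Since $P(t)$ is real symmetric for real $t$, it is bounded on the real axis. So it has no poles at all, and as a bounded polynomial it is constant. Thus the derivative of $P_S$ along every leaf is zero. □

We are now ready for the first main result.

**Theorem 3.2.** *Let $U\subset\mathbb S$ be nonempty and open, and let $\delta\le\max(1,s)$.*

(i) *A linear merit function with a readout of degree $\delta$ that is exact throughout $U$ has at least $k(n-k+1)-1$ variables.*

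(ii) *For every semialgebraic family of linear merit functions with fewer than $k(n-k+1)-1$ variables and readouts of degree $\delta$, there is $\eta>0$ such that no member is $\eta$-accurate throughout $U$.*

**Proof.** Part (i) follows from (ii) for a family with one member. For (ii), it suffices to prove that the ruling of Lemmas 2.3 and 3.1 has $d\ge\nu(0)$.

Fix $A$ and work in its eigenbasis. Let $\mathcal K$ be the space of symmetric matrices supported on the following positions $(p,q)$ and their transposes:

$$\text{(a)}\ \ p\in S,\ q\notin S;\qquad\qquad\text{(b)}\ \ p,q\notin S,\ p<k<q.$$

We show that $L(A)\cap\mathcal K=0$. Let $B$ be in the intersection and put $P=P_S(A)$. By Lemma 3.1, $A+tB$ commutes with $P$ for small $t$. So the entries (a) of $B$ vanish, and in particular $Bu_k=0$.

Let $M$ and $\widehat B$ be the restrictions of $A-\lambda_kI$ and $B$ to $\ker P$. Differentiate the identity $P_S(A')A'=A'P_S(A')$ at $A'=A+tB$ in a direction $E$. Applying the result to $u_k$ and projecting onto $\ker P$, we get

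$$(I-P)\,(DP_S(A+tB)[E])\,u_k=-(M+t\widehat B)^{-1}(I-P)Eu_k. \tag{3.1}$$

By Lemma 2.1(i), the left side is a rational function of $t$ with only real poles. The vector $(I-P)Eu_k$ is arbitrary in $\ker P$. Hence $M^{-1}\widehat B$ has only real eigenvalues, and the trace of its square is nonnegative. On the other hand,

$$\operatorname{tr}\big[(M^{-1}\widehat B)^2\big]=2\sum_{\substack{p<k<q\\ p,q\notin S}}\frac{B_{pq}^2}{(\lambda_p-\lambda_k)(\lambda_q-\lambda_k)}, \tag{3.2}$$

and every denominator is negative. So $B=0$, and $d\ge\dim\mathcal K$.

Let $S$ contain $\alpha$ indices below $k$ and $\beta$ indices above $k$. Then

$$\begin{aligned}\dim\mathcal K&=|S|(n-|S|)+(k-1-\alpha)(n-k-\beta)\\&=\nu(0)+\alpha(k-1-|S|)+\beta(n-k-|S|)+\alpha\beta.\end{aligned}$$

Either $\alpha=\beta=0$ or $|S|\le s$. In both cases $\dim\mathcal K\ge\nu(0)$. □

Eq. (3.2) is where interior and extreme eigenvalues differ. For $k=1$ there are no positions (b), and the theorem says that the $n-1$ variables of Rayleigh's principle cannot be reduced.

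### 3.2. A lower bound for nonlinear merit functions and saddle points

Now let $Z$ be a smooth manifold of dimension $N$, and let $Q_0,\dots,Q_r:Z\to\mathbb S$ and $F$ be smooth. They need not be semialgebraic, and need only be defined near the point under study.

*Merit function with $r$ nonlinear arguments:*

$$f(z,A)=\langle Q_0(z),A\rangle+F(z,a(z,A)),\qquad a(z,A)=\big(\langle Q_l(z),A\rangle\big)_{l=1}^r. \tag{3.3}$$

For example, $F$ may be any smooth function of $z$ and of $r$ numbers $x^{\mathrm T}Ay$, with vectors $x,y$ depending on $z$. The second function in (1.3) has this form, with the $n$ entries of $Ax$ as nonlinear arguments.

The form $K$ of Lemma 2.1 may now be indefinite or degenerate. To handle this, we need a lemma on the following data:

* a real space $V$ of dimension $m$ with a nondegenerate symmetric form $M$, the smaller of whose two indices of inertia is $s$;
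* a finite-dimensional real space $W$ with a symmetric form $K$, and a surjective linear map $\Pi:W\to V$;
* a linear space $\mathcal L$ of $M$-self-adjoint operators on $V$, such that each $\tau\in\mathcal L$ satisfies $\tau\Pi=\Pi T$ for some $K$-self-adjoint $T$.

We call these *intertwined data*. We write $\operatorname{codim}\mathcal L$ for the codimension among all $M$-self-adjoint operators, and $n_+,n_-$ for the indices of inertia of a form.

**Lemma 3.3.** *For intertwined data, let $W_+,W_0\subset W$ be $K$-orthogonal subspaces such that $K$ is positive definite on $W_+$, $\Pi W_0=0$, and*

$$\dim W-\dim W_+-\dim W_0\le h\le s. \tag{3.4}$$

*Then $\operatorname{codim}\mathcal L\ge j(m-j)$, where $j=s-h$.*

*If $K$ is positive definite on all of $W$, then $V$ is the $M$-orthogonal sum of two $\mathcal L$-invariant subspaces on which $M$ is positive definite and negative definite, respectively.*

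**Proof.** Note that $W_+\cap W_0=0$, so the left side of (3.4) is nonnegative. We use induction on $\dim W$, the case $W=0$ being trivial.

For small $c$, all hypotheses are preserved when $K$ is replaced by $K+cM(\Pi\cdot,\Pi\cdot)$. So we may assume that $K$ has the largest rank in this pencil. Let $R$ be the radical of $K$.

*Case 1: $R=0$.* Define an injective map $\Pi^\dagger:V\to W$ by $K(\Pi^\dagger v,w)=M(v,\Pi w)$. Taking adjoints in $\tau\Pi=\Pi T$ gives $\Pi^\dagger\tau=T\Pi^\dagger$. Hence $X=\Pi\Pi^\dagger$ commutes with $\mathcal L$. Also,

$$G(v,v'):=M(v,Xv')=K(\Pi^\dagger v,\Pi^\dagger v')$$

is symmetric.

Let $W_-$ be the $K$-orthogonal complement of $W_+$. It contains $W_0$, so $\dim\Pi W_-\le h$. If $v$ is $M$-orthogonal to $\Pi W_-$, then $\Pi^\dagger v\in W_+$. Thus $G$ is positive definite on a subspace of codimension at most $h$, and

$$m-n_+(G)\le h. \tag{3.5}$$

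Let $Y$ be the real spectral subspace of $X$ for its eigenvalues in $(0,\infty)$, and $Y'$ the one for all other eigenvalues. They are $\mathcal L$-invariant. Since $X$ is $M$-self-adjoint, they are orthogonal for both $M$ and $G$.

On $Y$, the form $G+tM$ is nondegenerate for all $t\ge0$, so $n_+(G|_Y)=n_+(M|_Y)$. On $Y'$, the form $G-tM$ is nondegenerate for all $t>0$, so it has the inertia of $-M$. Letting $t\to0$ gives $n_+(G|_{Y'})\le n_-(M|_{Y'})$. With (3.5), we obtain

$$n_-(M|_Y)+n_+(M|_{Y'})\le h. \tag{3.6}$$

Since $\dim Y-n_+(M)=n_-(M|_Y)-n_+(M|_{Y'})$, it follows that $j\le\dim Y\le m-j$. Every form $M(\tau\cdot,\cdot)$ with $\tau\in\mathcal L$ vanishes on $Y\times Y'$. Therefore

$$\operatorname{codim}\mathcal L\ge\dim Y\cdot\dim Y'\ge j(m-j).$$

If $K$ is positive definite, we can take $W_+=W$, $W_0=0$ and $h=0$. Then (3.6) gives the last assertion.

*Case 2: $R\ne0$.* The Schur complement of $K+cM(\Pi\cdot,\Pi\cdot)$ on $R$ is $cM(\Pi\cdot,\Pi\cdot)|_R+O(c^2)$. It vanishes because the rank of $K$ is maximal. So $M$ is zero on $J=\Pi R$. Put $e=\dim J$, and let $J^\perp$ be the $M$-orthogonal complement.

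Each $T$ preserves $R$, so each $\tau$ preserves $J$ and $J^\perp$. We obtain intertwined data on

$$V'=J^\perp/J,\qquad W'=\Pi^{-1}(J^\perp)/R,$$

with $m'=m-2e$, $s'=s-e$ and an induced operator space $\mathcal L'$.

Let $W_+'$ and $W_0'$ be the images of $W_+\cap\Pi^{-1}(J^\perp)$ and $W_0$. Since $W_0\cap R\subset\ker\Pi|_R$, we have

$$\dim W'=\dim W-e-\dim R,\quad \dim W_+'\ge\dim W_+-e,\quad \dim W_0'\ge\dim W_0-\dim R+e.$$

So (3.4) holds with $h'=h-e$, and $s'-h'=j$. By induction, $\operatorname{codim}\mathcal L'\ge j(m-2e-j)$.

The symmetric forms that vanish on $J\times J^\perp$ have codimension at least $e(m-2e)$, and they induce all symmetric forms on $V'$. Hence

$$\operatorname{codim}\mathcal L\ge e(m-2e)+j(m-2e-j)=j(m-j)+e(m-2e-2j).$$

As $h'\ge0$, we have $e+j\le s\le m/2$, so the last term is nonnegative. □

Intertwined data arise from rulings as follows.

**Lemma 3.4.** *Let $L$ be a ruling of codimension $d$ on a ball where $\lambda_k$ is simple, with smooth unit eigenvector $u$. Suppose that $u$ and the gradient of a smooth function $\varphi$ are constant on leaves. At a fixed $A$, put*

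$$V=u^\perp,\quad M=(A-\lambda_kI)|_V,\quad W=L(A)^\perp,\quad K=-D^2\varphi(A)|_{W\times W},\quad \Pi=Du(A)|_W.$$

*For $B\in L(A)$, put $\widehat B=(B-(u^{\mathrm T}Bu)I)|_V$, and let $\mathcal L=\{M^{-1}\widehat B:B\in L(A)\}$. These are intertwined data, and*

$$d\ge n-1+\operatorname{codim}\mathcal L. \tag{3.7}$$

**Proof.** Since $u$ is constant on the leaf, it is an eigenvector of every $B\in L(A)$. So $\widehat B$ acts on $V$. With $\tau=M^{-1}\widehat B$, first-order perturbation theory gives

$$Du(A+tB)[E]=-(M+t\widehat B)^{-1}(I-uu^{\mathrm T})Eu=(I+t\tau)^{-1}Du(A)[E].$$

In particular, $Du(A)$ maps onto $V$. It vanishes on $L(A)$, so $\Pi$ is surjective. Comparing with Lemma 2.1(i) gives $\tau\Pi=\Pi T_B$, and $T_B$ is $K$-self-adjoint by Lemma 2.1(ii). The indices of inertia of $M$ are $k-1$ and $n-k$.

Finally, $B$ is determined by $u^{\mathrm T}Bu$ and $\widehat B$. So $\dim L(A)\le1+\dim\mathcal L$, which is (3.7). □

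Now we prove the second main result.

**Theorem 3.5.** *Let $f$ be as in (3.3), and let $z_0$ be a nondegenerate critical point of $f(\cdot,A_0)$ of Morse index $i$. Let $z(A)$ be its continuation by the implicit function theorem. Suppose that, for some smooth $\pi:Z\to\mathbb R^n$, the vector $\pi(z(A))$ is an eigenvector of $A$ for $\lambda_k(A)$ for all $A$ near $A_0$. Then*

$$N\ge\nu(\min(i+r,s)).$$

**Proof.** Put $\zeta(A)=(z(A),a(z(A),A))$ and $\varphi(A)=f(z(A),A)$. Choose a small ball near $A_0$ on which $\lambda_k$ is simple and $D\zeta$ has constant rank $d$. The unit eigenvector $u$ is a smooth function of $z(A)$, and $Du$ has rank $n-1$. So $N\ge n-1=\nu(s)$, and we may assume $i+r\le s$.

By local uniqueness of the critical point, for a value $(z,\bar a)$ of $\zeta$ we have $\zeta(A)=(z,\bar a)$ exactly when

$$a(z,A)=\bar a,\qquad \partial_z\langle Q_0(z),A\rangle+F_z(z,\bar a)+F_a(z,\bar a)\,\partial_za(z,A)=0.$$

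These equations are affine in $A$. Hence the level sets of $\zeta$ are the leaves of the ruling $L=\ker D\zeta$. Both $u$ and

$$\nabla\varphi(A)=Q_0(z)+\sum_lF_{a_l}(z,\bar a)Q_l(z)$$

are constant on leaves, so Lemma 3.4 applies.

Fix $A$. Let $H$ be the Hessian of $f(\cdot,A)$ at $z(A)$, which has index $i$. For $E\in\mathbb S$, write

$$\dot z_E=Dz(A)[E],\qquad \theta_E=\big(\langle Q_l(z(A)),E\rangle\big)_{l=1}^r.$$

Then $L(A)=\{E:\dot z_E=0,\ \theta_E=0\}$, so $E\mapsto(\dot z_E,\theta_E)$ is injective on $W$. Differentiating $f_z(z(A),A)=0$ gives $H\dot z_E=-f_{zA}E$. Therefore

$$K(E,E')=H(\dot z_E,\dot z_{E'})-\theta_E^{\mathrm T}F_{aa}\theta_{E'}. \tag{3.8}$$

Let $W_0=\{E\in W:\dot z_E=0\}$ and $r_0=\dim W_0$. Then $\Pi W_0=0$, $r_0\le r$, and $d\le N+r_0$.

Choose a subspace of codimension $i$ in the tangent space of $Z$ on which $H$ is positive definite. Let $W_+$ consist of those $E\in W$ for which $\theta_E=0$ and $\dot z_E$ lies in this subspace. It has codimension at most $i+r$ in $W$. By (3.8), $K$ is positive definite on $W_+$, and $W_+$ is $K$-orthogonal to $W_0$.

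Thus (3.4) holds with $h=i+r-r_0$. Lemma 3.3 and (3.7) give

$$N\ge d-r_0\ge\nu(i+r-r_0)-r_0.$$

For $1\le h\le s$ we have $\nu(h-1)-\nu(h)=(n-1-2s)+2h-1\ge1$. So the right side is at least $\nu(i+r)$. □

Since $\nu(h)\ge(n-1)(1+(s-h)/2)$, the theorem implies

$$i+r\ge s+2-\frac{2N}{n-1}. \tag{3.9}$$

Thus a merit function with $O(n)$ variables that yields the middle eigenvector at a nondegenerate minimum has at least $n/2-O(1)$ nonlinear arguments. The $n$ arguments in (1.3) are optimal up to a factor of about two.

The same lemmas show that an exact linear principle always contains a deflation: its minimizer determines optimal subspaces in the Courant–Fischer theorem.

**Theorem 3.6.** *Suppose that a linear merit function with a readout of degree one is exact throughout a nonempty open set $U$. Then there are a ball $U'\subset U$, a smooth choice of minimizers $z(A)$ on $U'$, and subspaces $V_-(z)$, $V_+(z)$ of dimensions $k$, $n-k+1$, such that for all $A\in U'$,*

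$$\lambda_k(A)=\max_{0\ne x\in V_-(z(A))}\frac{x^{\mathrm T}Ax}{x^{\mathrm T}x}=\min_{0\ne x\in V_+(z(A))}\frac{x^{\mathrm T}Ax}{x^{\mathrm T}x}.$$

**Proof.** In Lemma 2.3, make all choices independent of $\varepsilon$. The leaves are then the level sets of $\nabla\varphi$, and $K$ is positive definite. By (2.6), matrices with the same $z(A)$ lie on one leaf. By Lemma 3.1 with $S=\{k\}$, the eigenvector $u$ is constant on leaves.

Choose one $A$ on each leaf. Lemmas 3.3 and 3.4 give $u^\perp=Y\oplus Y'$, where $M$ is positive definite on $Y$ and negative definite on $Y'$, and all the forms $M+t\widehat B$ are block diagonal. These forms are nondegenerate along the leaf, since $\lambda_k$ is simple. So both blocks remain definite along the leaf. Take $V_+=Y\oplus\mathbb Ru$ and $V_-=Y'\oplus\mathbb Ru$. □

## 4. Merit functions of least size

In this section, three examples show that the bounds are attained. They are built from Fan's theorem [6]: the minimum of $\langle A,P\rangle$ over orthogonal projectors of rank $j$ is $\lambda_1+\dots+\lambda_j$. For $0\le j\le n-1$, let

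$$Z_j=\{(P,x):P=P^{\mathrm T}=P^2,\ \operatorname{tr}P=j,\ Px=0,\ x^{\mathrm T}x=1\}.$$

This is a compact manifold of dimension $n-1+j(n-1-j)$.

### 4.1. A prescribed index

**Example 1.** On $Z_{k-1}$, which has dimension $\nu(0)$, take

$$f(P,x,A)=\langle A,P\rangle+\langle A,P+xx^{\mathrm T}\rangle. \tag{4.1}$$

The two terms can attain their minima simultaneously. So every global minimizer satisfies $x^{\mathrm T}Ax=\lambda_k$, for every $A$. Hence Theorem 3.2 is sharp.

The restriction on $\delta$ is sharp too. If $s=k-1\ge1$, minimize $\langle A,P\rangle$ over projectors of rank $k$, and apply a Rayleigh–Ritz step to the range of $P$. This uses $\delta=s+1$ and only $k(n-k)=\nu(0)-s$ variables. If $s=n-k\ge1$, use $-A$.

### 4.2. A prescribed interval

**Example 2.** Let $a<b$ and $\sigma=(a+b)/2$. On $Z_0\cup\dots\cup Z_{n-1}$, take

$$f(P,x,A)=\langle A-\sigma I,\,2P+xx^{\mathrm T}\rangle. \tag{4.2}$$

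**Theorem 4.1.** *Suppose that a linear merit function with a readout of degree one is exact for the eigenvalue in $[a,b]$ whenever $A$ has exactly one eigenvalue there. Then it has at least $\lfloor(n+1)^2/4\rfloor-1$ variables. The function (4.2) has this many variables, and for every $A$ its global minimizers give an eigenvalue $x^{\mathrm T}Ax$ nearest to $\sigma$.*

**Proof.** For each $k$, there is a nonempty open set of matrices for which $\lambda_k$ is the only eigenvalue in $[a,b]$. Theorem 3.2 gives the lower bound $\max_k k(n-k+1)-1=\lfloor(n+1)^2/4\rfloor-1$. This is also the dimension of the feasible set in (4.2).

Put $\mu_p=\lambda_p-\sigma$. By Example 1, the minimum of (4.2) on $Z_{k-1}$ is

$$2\sum_{p<k}\mu_p+\mu_k\ \ge\ \sum_p(\mu_p-|\mu_p|)+|\mu_k|.$$

Equality holds if $\mu_p\le0$ for $p<k$ and $\mu_p\ge0$ for $p>k$. Some $k$ minimizing $|\mu_k|$ has this property. So every global minimizer lies in a set $Z_{k-1}$ with $|\mu_k|$ minimal, and there $x^{\mathrm T}Ax=\lambda_k$. □

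For $n=5000$, the order used in most tests in [10], a linear merit function for the interval problem thus needs $6{,}252{,}499$ variables. The quadratic one in (1.3) has $5000$.

### 4.3. A prescribed Morse index and nonlinearity

**Example 3.** Let $i+r\le s$ and $j=s-i-r$. Replacing $A$ by $-A$ if necessary, assume $s=k-1$. Let $A_0$ have simple eigenvalues $\lambda_p$ and orthonormal eigenvectors $v_p$. On $Z_j$, take

$$f(P,x,A)=\langle A,2P+xx^{\mathrm T}\rangle+c\sum_{p=j+1}^{j+r}\big(v_p^{\mathrm T}(I-xx^{\mathrm T})Ax\big)^2. \tag{4.3}$$

The added terms are of the kind introduced by Bacalis [1].

**Theorem 4.2.** *For $i+r\le s$ and sufficiently large $c$, the function (4.3) satisfies the assumptions of Theorem 3.5 at $A_0$, with $r$ nonlinear arguments, Morse index $i$, and $N=\nu(i+r)$.*

**Proof.** We have $\dim Z_j=\nu(i+r)$. For $A$ near $A_0$, the point $(\sum_{p\le j}u_pu_p^{\mathrm T},u_k)$ is critical for the first term. It is also critical for the squares, which vanish there.

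Put $w_p=2$ for $p\le j$, $w_k=1$, and $w_p=0$ otherwise. At $A_0$, we rotate this point by $e^\Omega$ with $\Omega$ skew-symmetric. The entries $\Omega_{pq}$ in the eigenbasis with $p<q$ and $w_p\ne w_q$ serve as local coordinates. The quadratic part of (4.3) is

$$\sum_{p<q}(w_p-w_q)(\lambda_q-\lambda_p)\Omega_{pq}^2+c\sum_{p=j+1}^{j+r}(\lambda_k-\lambda_p)^2\Omega_{pk}^2.$$

In the first sum, the negative coefficients are those with $j<p<k=q$, and there are $i+r$ of them. All other coordinates have positive coefficients. For large $c$, the second sum makes exactly $r$ of the negative ones positive. So the point is nondegenerate of index $i$, and we take $\pi(P,x)=x$. □

## 5. Conclusions

We have determined the least number of variables in two classes of variational principles for the symmetric eigenvalue problem. Among semialgebraic linear merit functions with readouts of degree at most $\max(1,s)$, the Ky Fan function (4.1) is smallest. For smooth merit functions with a nondegenerate critical point, one nonlinear argument saves exactly as many variables as one unit of Morse index, until the size $n-1$ is reached. Within these classes, the change from a linear to a nonlinear merit function in (1.3) is forced if the number of variables is to stay of order $n$.

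The bounds concern methods that work on an open set of symmetric matrices, with a feasible set independent of the matrix. They do not cover methods restricted to a fixed sparsity pattern, and they do not bound running time. Theorem 3.2(ii) gives no explicit value of $\eta$, and Theorems 3.5 and 4.2 are local statements about exact eigenvectors. A quantitative relation between accuracy, algebraic complexity and the number of variables remains open.
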